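# Which Training Combinations Suffice for Every Composition Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for compositional generalization usually fix a simple rule for combining components, or impose conditions that depend on the rule and on the unknown ground truth. We characterize the training supports that work for all rules at once, with any number of slots. The criterion has two parts. The training combinations must generate all combinations over the integers, and they must determine finitely many explicit linear models, which we call staircase models. If the staircases are large enough relative to the dimension of the components, then for almost every ground truth, every model that fits the training data is correct on all unseen combinations. This holds for every composition function of rational type, known or learned, including alpha compositing, softmax masks, tensor models and shallow sigmoid networks. Both parts are necessary. Once the support contains a core whose size is independent of the vocabulary, the sufficient and necessary staircase sizes differ by essentially a factor of two. We also show that, with three slots, no amount of connectivity can replace the criterion.

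## 1 Introduction

With $K$ slots and $n$ values per slot there are $n^K$ combinations, and a learner sees very few of them. Which ones does it need to see?

Wiedemer et al. [1] posed this question for data of the form
$$f(z)=C\big(\varphi_1(z_1),\dots,\varphi_K(z_K)\big),$$
where the component functions $\varphi_k$ are unknown and $C$ is a general nonlinear composition function. They sought conditions on only the training support and the architecture. Their theorem assumes a known $C$, an open support, a rank condition involving both $C$ and the true components, and a point at which the learned components are already correct. They observed that alpha compositing violates the rank condition, and suspected that the initial point is unnecessary.

For additive $C$, the question is one of linear algebra. For nonlinear $C$, each rule seems to need its own theory, since inner products already give low-rank matrix completion and distances give graph rigidity. We show that one theory suffices for generic ground truths. After a suitable rescaling, the Jacobian of every analytic composition function degenerates to one of finitely many linear models. These models are themselves compositional, so they are the hardest cases. Our contributions are as follows:

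- We define the *order* of a training support. It does not depend on $C$ or on the ground truth (Section 3.2).
- We prove that the order and an integer spanning condition characterize, up to a change of width, the supports that generalize for all composition functions of rational type. No initial point is needed, and $C$ may be learned (Section 3.3).
- We derive guarantees for orthogonal and random supports, and show that two natural strengthenings of the theorem are false (Section 4).

## 2 Related Work

**Compositional generalization.** Beyond [1], guarantees are known for additive models [2–4] and for additive models with polynomial interactions of low order [5]. Mahajan et al. [6] show that additive energy models extrapolate to the affine hull of the training combinations. Requiring this hull to contain every combination is the lowest level of our criterion. Schug et al. [7] use a connectivity condition for hypernetworks. The necessary and sufficient condition of [8] concerns the structure and representations of a trained network, whereas ours concerns the support alone.

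**Rigidity and completion.** Singer and Cucuringu [9] related matrix completion to graph rigidity. Cruickshank et al. [10] developed a rigidity theory for polynomial measurements on hypergraphs, with sufficient conditions for particular multilinear measurements. This is the framework closest to ours. High connectivity is known to suffice for distances [11] and for low-rank matrices [12]. Lattice conditions govern rank-one tensor completion [13], and random entries of low-rank tensors are treated in [14]. To our knowledge, no earlier criterion is both sufficient and necessary uniformly over nonlinear measurements with arbitrarily many arguments.

**Techniques.** The passage from generic ranks to local uniqueness follows Asimow and Roth [15]. The idea that local uniqueness after each single deletion implies global uniqueness is due to Tanigawa [16] for distances; see [12] for matrices. Staircases arise from a classical Wronskian argument, whose multivariate form underlies the cone-closed bases of [17]. For two slots, staircase models are related to rigidity on the moment curve [18]. We also use a standard commutator argument for subdirect products of groups.

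## 3 A support criterion for compositional generalization

There are $K\ge2$ slots with disjoint finite sets of *values* $Z_1,\dots,Z_K$. We write $V=\bigcup_kZ_k$ and $Z=\prod_kZ_k$. A *support* is a set $P\subseteq Z$ of training tuples. The *context* $z_{-k}$ is the tuple $z$ without its $k$-th entry. Tuples or contexts are *disjoint* if they share no value. For $X\subseteq V$, the support $P-X$ is obtained by deleting the values in $X$ and all tuples containing them.

### 3.1 Compositional models

**Definition 1 (Composition function).** A *composition function of width $M$ with $p$ parameters* is a real analytic map
$$C:\Theta\times\mathcal X_1\times\dots\times\mathcal X_K\to\mathbb R^N,$$
where $\Theta\subseteq\mathbb R^p$ and $\mathcal X_k\subseteq\mathbb R^{M_k}$ are connected open sets and $M_k\le M$. It has *rational type* if, for each $\theta$, every output of $C_\theta$ is a quotient of finite sums of products $a_1(x_1)\cdots a_K(x_K)$ of analytic functions.

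The case $p=0$ is a known composition function. Rational type includes all polynomial and rational maps, alpha compositing, softmax masks, and the sigmoid blend of [1]. It also includes networks with one hidden layer of sigmoid or tanh units, since $\exp(\sum_kw_k^\top x_k)$ factorizes over slots.

A model consists of $\theta\in\Theta$ and arbitrary vectors $\varphi(a)\in\mathcal X_k$ for $a\in Z_k$. It computes $f(z)=C_\theta(\varphi(z_1),\dots,\varphi(z_K))$.

**Definition 2 (Generalization).** $P$ *generalizes for $C$* if, for almost every ground truth $(\theta,\varphi)$, every model $(\hat\theta,\hat\varphi)$ satisfies
$$\hat f\equiv_Pf\implies\hat f\equiv_Zf.$$
It *generalizes locally* if the implication holds for all models in some neighborhood of almost every ground truth.

### 3.2 Conditions on the support

Let $\mathbf 1_z\in\mathbb Z^V$ be the indicator vector of the values in $z$.

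**Definition 3 (Spanning support).** $P$ is *spanning* if every $\mathbf 1_z$, $z\in Z$, is an integer combination of the vectors $\mathbf 1_e$, $e\in P$.

In an additive model, each value contributes a constant. Our test models let it contribute a polynomial in its context. Give the values algebraically independent real *labels* $s(a)$, for instance by drawing them at random. A *staircase* is a finite set $S\subset\mathbb N_0^{K-1}$ such that $\alpha\in S$ and $\beta\le\alpha$ coordinatewise imply $\beta\in S$. Given staircases $S_1,\dots,S_K$, a *staircase function* has the form
$$h(z)=\sum_{k=1}^Kg_{z_k}\big(s(z_{-k})\big),\tag{1}$$
where, for $a\in Z_k$, the polynomial $g_a$ has exponents in $S_k$. These functions form a linear space.

**Definition 4 (Order).** $P$ has *order at least $m$* if every slot has at least $m$ values and, for all staircases of size at most $m$, the only staircase function vanishing on $P$ is the zero function on $Z$.

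The last condition is a one-time cost that determines $C_\theta$ up to its symmetries.

**Definition 5 (Core).** $P$ has an *$r$-core* if it contains $r$ pairwise disjoint tuples, with value set $X$, that satisfy one of the following:

1. *Cross.* $P$ contains every tuple obtained from one of them by replacing a single entry with another value of $X$ from that slot.
2. *Removable tuples.* $P-X$ and all $P-(X\setminus\{a\})$, $a\in X$, have order at least $2M$.

A cross has at most $Kr^2$ tuples, however large the vocabulary.

### 3.3 Sufficient and necessary conditions

**Theorem 1.** *Let $M\ge1$, $p\ge0$ and $r=KM^2+M+p+2$.*

***Sufficiency.*** *Assume that*

- *(A1) $P$ is spanning;*
- *(A2) $P$ has order at least $2M$;*
- *(A3) $P$ has an $r$-core.*

*Then $P$ generalizes for every composition function of rational type with width $M$ and $p$ parameters. Under (A2) and (A3) alone, it generalizes locally for every composition function with this width and parameter count. Condition (A3) is automatic if $P$ has order at least $2M(r+1)^K$.*

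***Necessity.*** *Suppose every slot has at least $M$ values and $P$ generalizes for every known composition function of rational type and width $M+1$. Then $P$ is spanning and has order at least $M$.*

Thus, given a core, order $2M$ suffices for width $M$, and order $M$ is necessary for width $M+1$. Without a core, the two directions match up to a polynomial change of width when $K$ and $p$ are fixed. The output dimension and the degree of $C$ play no role.

The proof, given in Appendix A, has three main stages. First, we let the components of each slot collide along a curve. The Jacobian then tends to a staircase model, and (A2) shows that a first-order ambiguity is determined by its effect on a few values. Second, the core shows that every such ambiguity is a symmetry of $C$. Third, we compare the ground truth with an arbitrary, possibly distant, solution. The factor two in (A2) lets us delete any one value, which forces the two solutions to differ by a change of coordinates at each value. Condition (A1) makes these changes consistent on unseen tuples.

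## 4 Applications

Throughout this section $r$ is as in Theorem 1. Proofs are in Appendix B.

**Orthogonal supports.** The motivating experiment in [1] varies one slot while holding the others at an anchor. A bounded number of anchors always suffices.

**Corollary 2.** *Let $P$ consist of all tuples that differ in at most one slot from one of $r$ pairwise disjoint anchors. Then $P$ generalizes for every composition function of rational type with width $M$ and $p$ parameters.*

A known pixel-wise rule can be treated one pixel at a time, so $M$ is the number of channels. For two RGBa layers under alpha compositing, 38 anchors suffice at every resolution.

**Random supports.** The support need not be designed.

**Corollary 3.** *There is an absolute constant $c$ with the following property. Let every slot have $n\ge2Kr$ values, and let $P$ consist of at least*
$$c\,KMn\big(\log(n/\delta)+KM\log(KM)\big)$$
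*independent uniform draws from $Z$. With probability at least $1-\delta$, $P$ generalizes simultaneously for all composition functions of rational type with width $M$ and $p$ parameters.*

The model has up to $KMn$ component parameters. For large $n$, the bound exceeds this count by only a logarithmic factor. For low-rank tensors in particular, [14] gives a sharper bound.

**Violating conditions.** With two slots, a support is spanning exactly when its bipartite graph is connected. The theorems of [11, 12] therefore suggest replacing the order by the requirement that $P$ stay spanning after many deletions. This fails with three slots.

**Proposition 4.** *Let $C(s,x,y)=x_1+y_1+s(x_2+y_2)$, with $s\in\mathbb R$ and $x,y\in\mathbb R^2$. For every $\ell\ge1$ there is a support $P\ne Z$ that remains spanning after deleting any $\ell$ values, yet almost every ground truth admits a model that fits $P$ and is wrong on every unseen tuple.*

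Nor can the global conclusion be extended to all analytic functions.

**Proposition 5.** *There is a known analytic composition function with two slots and width three for which no support $P\neq Z$ generalizes.*

## 5 Discussion

**Checking the criterion.** Spanning is decided by a Smith normal form. Every staircase of size at most $m$ lies in the staircase $\{\alpha:\prod_j(\alpha_j+1)\le m\}$, which has at most $m(1+\ln m)^{K-2}$ elements. One rank computation with this staircase and random labels can therefore certify order $m$, before any outputs are observed.

**Generic ground truth.** The learned model is arbitrary, but a null set of ground truths is excluded. Structured data, such as sprites with exactly transparent backgrounds, can lie in this set.

**Continuous latents.** The theorem applies to any finite sub-support of a continuous support. For example, suppose the true components are random and their values at finitely many points have a joint density with $\theta$. Then Corollary 2 gives the correct prediction almost surely at each test tuple.

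**Limitations.** We assume exact fitting and a model with the same architecture as the ground truth. We do not treat optimization, unobserved latents, or hard occlusion.

## 6 Conclusion

Whether a support guarantees compositional generalization for all rules of rational type can be read off from linear models, up to a change of width. The integer span controls the discrete ambiguities, and staircase models control the continuous ones. A training set can thus be certified once and used with any such rule of the given size.

## References

1. T. Wiedemer, P. Mayilvahanan, M. Bethge, W. Brendel. Compositional generalization from first principles. arXiv:2307.05596.
2. K. Dong, T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. ICLR, 2023.
3. S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. arXiv:2307.02598.
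4. T. Wiedemer et al. Provable compositional generalization for object-centric learning. arXiv:2310.05327.
5. J. Brady et al. Interaction asymmetry: a general principle for learning composable abstractions. arXiv:2411.07784.
6. D. Mahajan et al. Compositional risk minimization. ICML, 2025.
7. S. Schug et al. Discovering modular solutions that generalize compositionally. ICLR, 2024.
8. Y. Li. A theoretical analysis of provable compositional generalization in neural networks: a necessary and sufficient condition. arXiv:2505.02627.
9. A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. SIAM J. Matrix Anal. Appl., 2010.
10. J. Cruickshank, F. Mohammadi, A. Nixon, S. Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.
11. S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. arXiv:2312.02028.
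12. D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
13. T. Kahle, K. Kubjas, M. Kummer, Z. Rosen. The geometry of rank-one tensor completion. SIAM J. Appl. Algebra Geom., 2017.
14. H. Hamaguchi, S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.
15. L. Asimow, B. Roth. The rigidity of graphs. Trans. Amer. Math. Soc., 1978.
16. S. Tanigawa. Sufficient conditions for the global rigidity of graphs. J. Combin. Theory Ser. B, 2015.
17. M. Forbes, S. Ghosh, N. Saxena. Towards blackbox identity testing of log-variate circuits. ICALP, 2018.
18. L. Crespo Ruiz, F. Santos. Bar-and-joint rigidity on the moment curve coincides with cofactor rigidity on a conic. Combinatorial Theory, 2023.
19. E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS, 1988.

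## A Proof of Theorem 1

We use Sard's theorem, the constant rank theorem, and two facts about real analytic functions. The zero set of a nonzero analytic function on a connected open set is null. The zero set of an analytic map is a countable union of analytic submanifolds [19].

Write $F_E(\theta,\varphi)=(f(z))_{z\in E}$ for a set of tuples $E$. Every support comes with its set of values.

### Step 1. Generic points and flexes

Enlarge each $Z_k$ to a countably infinite set $\Omega_k$. Call $(\theta,\varphi)$, with $\varphi$ defined on all these values, *generic* if every finite submatrix of the Jacobian of $F_{\prod_k\Omega_k}$ has the largest rank it attains anywhere. These are countably many conditions, each failing on a null set. Hence almost every ground truth extends to a generic point, and we call such a ground truth generic too. At a generic point, **relabeling values within slots changes no rank**. Fix such a point.

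For $a\in\Omega_k$, stack the matrices $\partial_{x_k}C$ at $a$ over $j$ pairwise disjoint contexts. The rank $\rho_j$ depends only on $k$ and $j$. If $\rho_{j+1}=\rho_j$, maximality of the rank shows that the kernel of the stack is annihilated by $\partial_{x_k}C_\theta(\varphi(a),y)$ for every $y$. Thus $\rho_j$ increases strictly from $\rho_0=0$ until it becomes constant, and it reaches its final value $m_k\le M$ by $j=M$.

Choose $m_k$ independent columns of this stack, and let $A_k$ denote the corresponding columns of $\partial_{x_k}C$. The same choice works for all values and contexts. Every other column is a combination of these with coefficients independent of the context, so discarding the others does not change the range of any $DF_E$. We have shown:

> **(F1)** Over any $M$ pairwise disjoint contexts $c$, the matrices $A_k(a,c)$ have trivial common kernel.

A *flex* of a support $E$ is a pair $(t,w)$, with $t\in\mathbb R^p$ and $w(a)\in\mathbb R^{m_k}$ for each of its values $a$ in slot $k$, such that
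$$\partial_\theta C(z)\,t+\sum_kA_k(z)\,w(z_k)=0\qquad(z\in E).$$
A *symmetry* is a flex of $\prod_k\Omega_k$. A support is *rigid* if each of its flexes is the restriction of a symmetry. By (F1):

> **(F2)** A flex of a full product is determined by $t$ and its restriction to any $M$ values per slot.

Consequently, the dimension of the flex space of a product with $j\ge M$ values per slot is nonincreasing in $j$, and is constant from some $j_0$ on. A flex of a product with $j_0$ values per slot then extends uniquely to every larger product with equal sides, hence to a symmetry. With (F2), this gives:

> **(F3)** A product of infinite subsets of the $\Omega_k$ is rigid.

### Step 2. Two properties of staircase functions

**Lemma 6.** *(a) Suppose each slot has at least $m$ values and all exponents in the staircases are less than $m$. The space (1) has the same dimension for all complex labels that are distinct within slots. After marking any $m$ values per slot, a staircase function is determined by the tuples with at most one unmarked entry.*

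*(b) If $X$ contains $d_j$ values of slot $j$ and $P$ has order at least $m\prod_j(d_j+1)$, then $P-X$ has order at least $m$.*

*Proof.* (a) Number the values in slot $j$ as $0,\dots,n_j-1$, marked values first, and write $s_{j,i}$ for their labels. Functions of $z_j$ are polynomials of degree less than $n_j$ in its label $s_j$. So (1) is spanned by the monomials with exponents in
$$I=\{\alpha:\ \alpha_j<n_j\text{ for all }j,\ \alpha_{-k}\in S_k\text{ for some }k\}.$$
As $I$ is downward closed, we may replace the monomials by the Newton products $\prod_j\prod_{i<\alpha_j}(s_j-s_{j,i})$. Their evaluation matrix on the tuples $\alpha\in I$ is triangular with nonzero diagonal. The dimension is therefore $|I|$, and these tuples determine the function. Each has at most one unmarked entry.

(b) At least $m$ values remain in each slot. Let $h$ have staircases of size at most $m$ and vanish on $P-X$. Set $g_a=0$ for $a\in X$, and multiply $h$ by
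$$\prod_j\prod_{a\in X\cap Z_j}\big(s(z_j)-s(a)\big).$$
The result vanishes on $P$ and has staircases $S_k+\prod_{j\ne k}\{0,\dots,d_j\}$, of size at most $m\prod_j(d_j+1)$. It therefore vanishes on $Z$. The multiplier is nonzero on tuples avoiding $X$, so $h$ vanishes on all of them. ∎

If $P$ has order at least $2M(r+1)^K$, it keeps order at least $2M$ after deleting up to $r$ values per slot. In particular it stays nonempty. We can thus choose $r$ disjoint tuples greedily, and they are removable. This proves the claim that (A3) is automatic.

### Step 3. Degeneration to a staircase model

**Lemma 7.** *Let $E$ have order at least $M$. A flex of $E$ with $t=0$ that vanishes on $M$ values in each slot is zero.*

*Proof.* Mark those values. The claim is that a certain submatrix of the Jacobian has full column rank. By genericity, it suffices to find one choice of $\varphi$ for which it does. Keep $\theta$ fixed.

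*Restriction to curves.* In each $\mathcal X_k$, choose an analytic curve $x_k(s_k)$, defined on an open interval, through $M$ of the generic points. Such curves exist by polynomial approximation and interpolation of a path. Regard $A_k$ as a function of $(s_1,\dots,s_K)$. By (F1) and analyticity, for almost every $s_k$ no nonzero vector is annihilated by $A_k(s_k,s_{-k})$ for all $s_{-k}$. For such $s_k$, the derivatives $\partial^\alpha A_k$ with respect to $s_{-k}$ have trivial common kernel at every $s_{-k}$.

Choose positive weights $\lambda_1,\dots,\lambda_K$ that are linearly independent over $\mathbb Q$. For slot $k$, order the multi-indices by their weight $\lambda\cdot\alpha=\sum_{j\neq k}\lambda_j\alpha_j$, and denote this total order by $\prec$. Put
$$N_\alpha(s)=\bigcap_{\beta\prec\alpha}\ker\partial^\beta A_k(s).$$
Choose a base point where all these spaces, for all $k$, have minimal dimension, and translate it to $0$. Near $0$ they form a finite flag of analytic subbundles, descending from $\mathbb R^{m_k}$ to zero. Let $S_k$ be the set of $\alpha$ for which $\partial^\alpha A_k$ does not vanish on $N_\alpha$. The flag drops at each such $\alpha$, so $|S_k|\le M$.

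*The set $S_k$ is a staircase.* If $\alpha\notin S_k$, constancy of the ranks gives analytic matrices $B_\beta$ near $0$ with
$$\partial^\alpha A_k=\sum_{\beta\prec\alpha}B_\beta\,\partial^\beta A_k.$$
Differentiate in $s_j$, $j\ne k$, and let $\mathbf e_j$ be the unit multi-index. The right side then involves only the indices $\beta$ and $\beta+\mathbf e_j$, all of which precede $\alpha+\mathbf e_j$. Hence $\alpha+\mathbf e_j\notin S_k$.

*The limit.* Choose an analytic basis $v_1(s_k),\dots,v_{m_k}(s_k)$ adapted to the flag at $(s_k,0)$. Taylor expansion in $s_{-k}$ gives
$$A_k(s)\,v_i(s_k)=u_i(s_k)\,s_{-k}^{\alpha_i}+\text{terms of larger weight in }s_{-k},$$
where $\alpha_i\in S_k$. Vectors $u_i(0)$ with the same exponent are linearly independent, because the basis is adapted to the flag.

Place each value $a$ of slot $k$ at $\varphi(a)=x_k(\varepsilon^{\lambda_k}s(a))$. In the columns belonging to $a$, use the basis $\varepsilon^{-\lambda\cdot\alpha_i}v_i(\varepsilon^{\lambda_k}s(a))$. As $\varepsilon\downarrow0$, the entry of column $(a,i)$ at a tuple $z$ containing $a$ tends to $u_i(0)\,s(z_{-k})^{\alpha_i}$.

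Let $w$ lie in the kernel of the limit matrix and vanish on the marked values. Define the vector-valued polynomials
$$g_a=\sum_iw_i(a)\,u_i(0)\,s_{-k}^{\alpha_i}.$$
Each output coordinate of $\sum_kg_{z_k}(s(z_{-k}))$ is a staircase function vanishing on $E$, so it vanishes on the full product. Since $g_b=0$ for marked $b$, every $g_a$ vanishes on the grid of marked contexts. Its degree in each variable is less than $M$, so $g_a=0$ and hence $w(a)=0$.

The limit submatrix thus has full column rank, and so does the submatrix for small $\varepsilon>0$. ∎

### Step 4. Rigidity

We show that (A2) and (A3) make $P$ and every $P-\{v\}$ rigid. Let $P'$ be one of these supports, and put $D=KM^2+p$. By Lemma 6(b), $P'$ has order at least $M$.

We first find supports $E_0\subset\dots\subset E_{D+1}\subseteq P'$, with value sets $W_i$, such that:

1. $W_0$ has at least $M$ values per slot, and the flex space of $E_0$ has dimension at most $D$.
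2. $W_i\setminus W_{i-1}$ consists of the $K$ values of a tuple $e^i\in E_i$.
3. For each value $a$ of $e^i$, the matrices $A_k(a,c)$ have trivial common kernel over the tuples $(a,c)\in E_i$ with $c$ inside $W_0$.

For a cross, at least $r-1=M+D+1$ of its defining tuples survive in $P'$. Let $E_i$ be the cross on the first $M+i$ of them. Property 1 follows by counting unknowns, and property 3 from (F1).

For removable tuples, let $W_0$ be the values of $P'$ outside $X$. Let $e^1,\dots,e^{D+1}$ be surviving core tuples, and let $E_i$ be the restriction of $P'$ to $W_i$. By Lemma 6(b), the restrictions of $P'$ to $W_0$ and to each $W_0\cup\{a\}$ have order at least $M$. Lemma 7 gives properties 1 and 3.

By property 3, restriction of flexes from $E_i$ to $E_{i-1}$ is injective. The dimension cannot drop $D+1$ times, so restriction is bijective for some $i$. Fix this $i$ and a flex $(t,w)$ of $E_{i-1}$.

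For any tuple $e\in\prod_k(\Omega_k\setminus W_{i-1})$, let $E_i[e]$ be $E_i$ with $e^i$ relabeled as $e$. Relabeling changes no rank, so $(t,w)$ extends to $E_i[e]$. By property 3, the extension at a new value $a$ is a vector $\xi(a)$ that does not depend on the other entries of $e$. Since $e\in E_i[e]$, the pair $(t,\xi)$ is a flex of $\prod_k(\Omega_k\setminus W_{i-1})$. By (F3) it extends to a symmetry, which we also call $(t,\xi)$.

Let $E^+$ be the union of $E_i[e]$ over $M$ pairwise disjoint tuples $e$. Subtracting the symmetry from the extended flex gives a flex of $E^+$ with zero parameter part. It equals $w-\xi$ on $W_{i-1}$ and vanishes on the $M$ new values of each slot. This flex is zero in both cases:

- For a cross, each value of $W_{i-1}$ occurs in $M$ disjoint contexts made of new values, and (F1) applies.
- For removable tuples, the restriction of $E^+$ to each $W_0\cup\{a\}$ has order at least $M$. By Lemma 6(a), so does $E^+$, and Lemma 7 applies.

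Thus $E_{i-1}$ is rigid. Every flex of $P'$ therefore agrees with a symmetry in its parameter part and on $W_{i-1}$. By Lemma 7 it agrees with that symmetry everywhere, so $P'$ is rigid.

In particular, $DF_P$ and $DF_Z$ have the same rank at a generic point, and both ranks are locally constant. The fibers of $F_Z$ lie in those of $F_P$, so they coincide locally. This proves local generalization.

### Step 5. Comparing two solutions

Steps 5–7 use only that $C$ has rational type, that $P$ is spanning, that each slot has more than $M$ values, and that $P$ and all $P-\{v\}$ are rigid.

Write $\omega=(\theta,\varphi)$ and suppose that $P$ does not generalize. The set of pairs satisfying
$$F_P(\hat\omega)=F_P(\omega),\qquad F_Z(\hat\omega)\ne F_Z(\omega)\tag{2}$$
is a countable union of analytic submanifolds, and its projection to $\omega$ is not null. By Sard's theorem, the projection has a local analytic section $\Phi$.

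Choose $\omega$ in the domain of $\Phi$ where $DF_P$ has maximal rank. Since $F_P\circ\Phi=F_P$, the rank is also maximal at $\hat\omega=\Phi(\omega)$. Small neighborhoods of both points therefore map submersively onto the same manifold germ $\mathcal Y$. In suitable coordinates both maps are projections onto $\mathcal Y$. Hence there is a local diffeomorphism $\Psi$ with $\Psi(\omega)=\hat\omega$ and $F_P\circ\Psi=F_P$. As $\Psi$ preserves null sets, we may perturb the pair so that **both $\omega$ and $\hat\omega$ are generic** and (2) still holds.

For $a\in Z_k$, let $\mathcal D_a$ consist of the tangent vectors to $\mathcal Y$ whose coordinates vanish at all tuples not containing $a$. By rigidity and (F2), the flex spaces of $P$ and $P-\{a\}$ have equal dimension. Thus
$$\operatorname{rank}DF_P-\operatorname{rank}DF_{P-\{a\}}=m_k,$$
and $\mathcal D_a$ is an analytic subbundle of rank $m_k$.

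Fix $e\in P$. Starting at $\omega$, vary only the $m_k$ selected coordinates of each $\varphi(e_k)$, and apply $F_P$. This defines a map $\psi$ from a product of $K$ coordinate slices into $\mathcal Y$. It is an immersion, because a flex with $t=0$ supported on the values of $e$ vanishes by rigidity and (F2). At every nearby point it maps the directions of slice $k$ into $\mathcal D_{e_k}$, and hence onto it. Starting at $\hat\omega$ gives a map $\hat\psi$ with the same properties.

The images of $\psi$ and $\hat\psi$ are integral manifolds of $\bigoplus_k\mathcal D_{e_k}$ through the same point. They coincide locally, since composing the flows of a local frame parametrizes both. The differential of $\hat\psi^{-1}\circ\psi$ is block diagonal, so
$$\hat\psi^{-1}\circ\psi=\gamma_{e_1}\times\dots\times\gamma_{e_K}=:\gamma_e.$$
Varying only slice $k$ shows that $\gamma_{e_k}$ depends only on the value $e_k$.

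By Step 1 and the constant rank theorem, there are coordinates $(u,u')$ centered at $\varphi(a)$ in which the slice is $u'=0$ and every function $C_\theta(\cdot,y)$ depends only on $u$. The same holds at $\hat\varphi(a)$. Extend $\gamma_a$ by the identity in $u'$. We obtain local analytic diffeomorphisms with $\gamma_a(\varphi(a))=\hat\varphi(a)$. Reading off coordinate $e$ of $\psi=\hat\psi\circ\gamma_e$ gives
$$C_{\hat\theta}\circ\gamma_e=C_\theta\quad\text{near }\varphi(e),\qquad e\in P.\tag{3}$$

### Step 6. From local maps to a group

Write $C=C_\theta$ and $\hat C=C_{\hat\theta}$. For a nonempty open set $U\subseteq\prod_{j\ne k}\mathcal X_j$, let $L_k(U)$ be the field generated over $\mathbb R$ by the output coordinates $C_\nu(\cdot,y)$, $y\in U$. It lies in the fraction field of the analytic functions on $\mathcal X_k$.

We claim that $L_k=L_k(U)$ is independent of $U$, and that every $C_\nu$ lies in the fraction field of $L_1\otimes_{\mathbb R}\dots\otimes_{\mathbb R}L_K$, viewed as a field of meromorphic functions on the product.

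Since $C$ has rational type, we can write
$$C_\nu(x,y)\sum_ia_i'(x)b_i(y)=\sum_ia_i(x)b_i(y),\tag{4}$$
where the $b_i$ are linearly independent products of functions of the other slots and some $a_i'$ is nonzero. As $y$ ranges over $U$, this is a linear system for $(a_i,a_i')$ with coefficients in $L_k(U)$. It has a solution with $a'\ne0$ over an extension field, so it has one over $L_k(U)$. For that solution, (4) holds for all $y$ by analytic continuation.

At any $y$, differentiate (4) with a multi-index of least order for which the derivative of $\sum_ia_i'b_i$ at $y$ is nonzero. This expresses $C_\nu(\cdot,y)$ as an element of $L_k(U)$ and proves the first claim. The replacement of $(a_i,a_i')$ changes only the factors in slot $k$. Performing it in each slot in turn, with $U$ avoiding any poles, proves the second claim.

Define $\hat L_k$ from $\hat C$ in the same way. Every value $a\in Z_k$ occurs in a training tuple. By (3), pullback by $\gamma_a$ sends a generating family of $\hat L_k$ onto the germs of a generating family of $L_k$. It thus defines a field isomorphism $\sigma_a:\hat L_k\to L_k$.

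For every $z\in Z$, the isomorphism $\sigma_z=\bigotimes_k\sigma_{z_k}$ extends to the fraction fields and acts on germs as pullback by $\gamma_z$. Hence $\sigma_z\hat C=C$ if and only if (3) holds at $z$.

Fix $e^0\in P$. Put $G_k=\operatorname{Aut}(L_k/\mathbb R)$ and $\tau_a=\sigma_a\sigma_{e^0_k}^{-1}\in G_k$. Let $\Gamma\le\prod_kG_k$ be the stabilizer of $C$, and write $\tau_z=(\tau_{z_1},\dots,\tau_{z_K})$. Since $\tau_zC=\sigma_z\hat C$, identity (3) holds at $z$ exactly when $\tau_z\in\Gamma$.

### Step 7. Using the integer span

**Lemma 8.** *Let $\Gamma$ be a subgroup of a product of groups $\prod_kG_k$, and let $\tau_a\in G_k$ for $a\in Z_k$. Suppose $P$ is spanning, $\tau_e\in\Gamma$ for all $e\in P$, and $\tau_{e^0}=1$ for some $e^0\in P$. Then $\tau_z\in\Gamma$ for every $z\in Z$.*

*Proof.* Regard each $G_k$ as a normal subgroup of the product. For $K=2$, the bipartite graph of $P$ is connected, and the property $\tau_a\in\Gamma$ propagates along its edges from $e^0$.

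Let $K\ge3$. Omitting slot $i$ leaves a spanning support, so by induction $\tau_z\in\Gamma G_i$ for all $z$ and $i$. Take $z$ to be $e^0$ with its $k$-th entry replaced by $a$. This gives
$$\tau_a\in H_k:=G_k\cap\bigcap_{i\ne k}\Gamma G_i.$$
For $g,h\in H_k$, choose distinct $i,j\ne k$ and elements $g'\in G_i$, $h'\in G_j$ with $gg',hh'\in\Gamma$. The commutator of these two elements is $[g,h]$. Thus $\Gamma$ contains the commutator subgroup of $H=\prod_kH_k$, and $H/(\Gamma\cap H)$ is an abelian group.

The map $a\mapsto\tau_a$ induces a homomorphism from $\mathbb Z^V$ to this group. It kills $\mathbf 1_e$ for all $e\in P$, hence $\mathbf 1_z$ for all $z\in Z$. ∎

So (3) holds at every $z\in Z$. Evaluating at $\varphi(z)$ gives $\hat f(z)=f(z)$, contrary to (2). This proves sufficiency.

### Step 8. Necessity

Suppose $\mathbf 1_z$ is not in the integer span of $P$. Characters separate the points of an abelian group, so some homomorphism $\chi:\mathbb Z^V\to\mathbb R/2\pi\mathbb Z$ kills that span but not $\mathbf 1_z$. Take
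$$C(x)=\Big(\cos\sum_kx_k,\ \sin\sum_kx_k\Big),$$
which has rational type and width one. Adding a representative of $\chi(a)$ to each $\varphi(a)$ preserves the training outputs and changes the output at $z$.

Suppose instead that a nonzero staircase function with staircases of size at most $M$ vanishes on $P$. This is a rank condition on a matrix of integer polynomials in the labels, so it holds for every algebraically independent labeling. Let a component consist of a label $s_k$ and the coefficients of a polynomial $g_k$ with exponents in $S_k$. Then $C=\sum_kg_k(s_{-k})$ is polynomial and has width $M+1$. Almost every ground truth has algebraically independent labels. Adding the coefficients of the offending function preserves the outputs on $P$ and changes an output elsewhere. ∎

## B Proofs for Section 4

### Proof of Corollary 2

For an anchor $e$,
$$\mathbf 1_z=\sum_k\mathbf 1_{(z_k,e_{-k})}-(K-1)\mathbf 1_e,$$
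so $P$ is spanning. It contains a cross on $r$ anchors. For a cross, Step 4 uses the order only to pass from $E_{i-1}$ to $P'$. Here (F1) does this instead, since every value occurs with each of the $M$ anchors in $W_0$. Steps 5–7 complete the proof. ∎

### Proof of Corollary 3

Consider a finite family of vectors that spans a $d$-dimensional space over any field and is permuted transitively by a group of linear automorphisms. A subspace of codimension $j$ misses at least $j$ members of every basis. Averaging over the translates of a basis drawn from the family shows that it misses at least a fraction $j/d$ of the family.

Suppose each of $T$ independent draws supplies a uniform member of the family with probability at least $1/2$. The expected codimension of the span shrinks by a factor of at most $1-1/(2d)$ per draw. Therefore
$$\Pr(\text{the draws do not span})\le d\,e^{-T/(2d)}.\tag{5}$$
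We split the sample into three batches.

*Disjoint tuples.* A draw avoids up to $r$ given tuples with probability at least $1-Kr/n\ge1/2$. So $O(r+\log(1/\delta))$ draws supply $r$ disjoint tuples, except with probability $\delta/3$. Let $X$ be their values.

*Order.* Consider the $Kr+2$ vocabularies $V$, $V\setminus X$ and $(V\setminus X)\cup\{a\}$, $a\in X$. Each has at least $2M$ values per slot and contains a fresh draw with probability at least $1/2$.

Fix one vocabulary and staircases of size at most $2M$. Label a slot with $n_k$ values by the $n_k$-th roots of unity. The space (1) is then spanned by characters of $\prod_k\mathbb Z/n_k\mathbb Z$. Translations act transitively on its evaluation functionals, so (5) applies with $d\le2KMn$. By Lemma 6(a), full rank for these labels implies full rank for algebraically independent labels.

A staircase is built from the origin by repeatedly adding a unit vector to an existing element. There are thus at most $(2KM)^{2KM}$ choices of nonempty staircases. A union bound gives (A2) and (A3) within the stated sample size, except with probability $\delta/3$.

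*Spanning.* Let $\Lambda$ be the lattice generated by all $\mathbf 1_z$. Order at least one means that the tuples drawn so far generate a sublattice of finite index. By Hadamard's inequality the index is at most $K^{Kn/2}$, so at most $Kn\log_2K$ primes divide it. For each such prime $q$, apply (5) to the vectors $\mathbf 1_z$ in $\Lambda/q\Lambda$, using the third batch. Except with probability $\delta/3$, no prime divides the new index. This is (A1). ∎

### Proof of Proposition 4

Put $n=2\ell+1$, and let $s_0,\dots,s_n$ be indeterminates. Associate with each perfect matching of $\{0,\dots,n\}$ the product of $s_i-s_j$ over its pairs, up to sign. Let $\Lambda$ be the lattice generated by these polynomials. Its elements are affine in $s_0$.

Let $S\subseteq\{1,\dots,n\}$ have at least $\ell+1$ elements. We claim that the matchings pairing $0$ with an element of $S$ already generate $\Lambda$. If $0$ is paired with $v\notin S$, counting shows that some pair $\{i,j\}$ lies inside $S$. The claim follows from the Plücker relation
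$$(s_0-s_v)(s_i-s_j)=(s_0-s_i)(s_v-s_j)-(s_0-s_j)(s_v-s_i).$$

Let $B$ be the set of lattice points in a large Euclidean ball about $0$. For every such $S$, these generators and their negatives connect $B$. Indeed, they span, so from any sufficiently distant point one of them decreases the norm. The finitely many remaining points are joined to $0$ by paths that lie in $B$ once its radius is large.

Let $Z_1=\{1,\dots,n\}$, and let each of $Z_2,Z_3$ consist of $\ell+1$ copies of $B$. Define
$$P=\big\{(u,b,b'):\ (b-b')|_{s_0=s_u}=0\big\}.$$
A generator pairing $0$ with $v$ does not vanish at $s_0=s_u$ for $u\ne v$, so $P\neq Z$.

Delete any $\ell$ values, and let $S$ be what remains of $Z_1$. Every point of $B$ retains a copy in both other slots. Work modulo the integer span of the remaining tuples. The tuples $(u,b,b)$ identify all values of slot 1, and all copies of a point within a slot. If the generator $g$ pairs $0$ with $u\in S$, then $(u,b,b)$ and $(u,b\pm g,b)$ identify $b$ with $b\pm g$ in slot 2. The same holds in slot 3. All values in each slot are thus identified, so the remaining support is spanning.

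Finally, substitute $s_u=\varphi(u)$ for $u\in Z_1$. For almost every ground truth these numbers are algebraically independent. Add the constant and linear coefficients of $b$ in $s_0$ to its component in slot 2, and subtract those of $b'$ from its component in slot 3. The output at $(u,b,b')$ changes by $(b-b')|_{s_0=s_u}$, which is zero exactly on $P$. ∎

### Proof of Proposition 5

Consider the arcs $I_1=[0,1]$ and $I_2=[2,3]$ in $\mathbb C$. Take a smooth isotopy that rotates the unit disc about $3/2$ through one full turn and fixes all points at distance at least $5/4$ from $3/2$. Let $h$ be its final map, which fixes $0,1,2,3$.

The four arcs $I_1$, $I_2$, $h(I_1)+10$ and $h(I_2)+10$ are disjoint. Join $I_k$ to $h(I_k)+10$, for $k=1,2$, so as to obtain two disjoint trees. Thicken these to disjoint simply connected open sets $Y_1,Y_2$. The argument of $y_1-y_2$ has an analytic branch $\vartheta(y_1,y_2)$ on $Y_1\times Y_2$. On $\mathcal X_k=Y_k\times\mathbb R$, define
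$$C\big((y_1,t_1),(y_2,t_2)\big)=t_1+t_2+\vartheta(y_1,y_2).$$

The difference $\vartheta(y_1+10,y_2+10)-\vartheta(y_1,y_2)$ is constant near each point of $\{0,1\}\times\{2,3\}$. During the isotopy the points $1$ and $2$ turn once around each other, while the other three pairs have no net winding. The difference therefore equals a common constant $\kappa$ near those three pairs, and $\kappa\pm2\pi$ near $(1,2)$.

Let $(a,b)\notin P$. Consider ground truths in which the planar coordinate of $a$ is near $1$, that of $b$ is near $2$, and those of the other values of slots 1 and 2 are near $0$ and $3$, respectively. They form a nonempty open set. Shift every planar coordinate by $10$ and subtract $\kappa$ from every $t_1$. The resulting model is correct on every tuple except $(a,b)$. ∎
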